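# Calibration beyond Regression

Claude

*Autonomous unpublished manuscript*

**Abstract—** A deterministic forecaster cannot be calibrated against discontinuous test functions, but it can be calibrated against continuous ones. Online regression handles the polynomials of degree $k$ after about $k$ rounds. We show that a power of $\log k$ rounds is enough, and we find the optimal error exactly. When the horizon lies well between $(\log k)^j$ and $(\log k)^{j+1}$, the minimax average calibration error tends to $1/(2^{j+2}-2)$. As a corollary, classical calibration is possible with forecasts that are random only within an exponentially short interval, and it obeys the same law.

## I. Introduction

At each time $t$, a forecaster predicts $\widehat y_t\in[0,1]$ and then observes $y_t\in[0,1]$. Nothing is assumed about the outcomes. For a class $\mathcal F$ of test functions, the best average calibration error that can be guaranteed is

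$$
\mathrm{cal}_T(\mathcal F)=\inf_{\text{forecasters}}\ \sup_{y_1,\dots,y_T}\ \sup_{f\in\mathcal F}\ \frac1T\left|\sum_{t=1}^T f(\widehat y_t)(y_t-\widehat y_t)\right|,
$$

where the infimum is over *deterministic* forecasters.

If $\mathcal F$ contains the step functions, this error does not vanish: Nature answers $1$ exactly when the forecast is below $1/2$ [Oakes(1985)]. One way out is to randomize [Foster and Vohra(1998)]. The other is to use continuous tests [Kakade and Foster(2004)]. How quickly does the second way close as the tests become steep?

[Foster and Kakade(2006)] gave a quantitative method. They regress the outcome on functions of the forecast itself, and suggest low order polynomials as those functions. Let $\mathcal P_k$ be the polynomials of degree at most $k$ that map $[0,1]$ into $[-1,1]$. Let $\mathcal L_k$ be the $k$-Lipschitz functions from $[0,1]$ to $[-1,1]$. Their method gives error of order $\sqrt{k\ln T/T}$ for $\mathcal P_k$, which is informative only once $T$ exceeds $k$.

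The guarantees from kernels [Vovk(2005)], from regression with finite recall [Foster and Hart(2018)], and from general reductions to online learning [Farina and Perdomo(2026)] also need a number of rounds polynomial in $k$. They all learn the test class, and that cannot be done faster. We know of no earlier deterministic guarantee that avoids this cost.

This paper shows that calibration is exponentially easier than learning the test class. Define

$$
\varepsilon_j=\frac1{2^{j+2}-2},\qquad\text{so that}\qquad \varepsilon_0,\varepsilon_1,\varepsilon_2,\varepsilon_3,\ldots=\frac12,\ \frac16,\ \frac1{14},\ \frac1{30},\ldots
$$

Our main result (Theorem 4.4) is that the minimax error is a staircase. For every fixed $j\ge0$,

$$
(\ln k)^j\ll T\ll(\ln k)^{j+1}\quad\Longrightarrow\quad \mathrm{cal}_T(\mathcal P_k)\to\varepsilon_j, \tag{1}
$$

and the same holds for $\mathcal L_k$. Thus a fixed accuracy $\varepsilon$ takes $(\ln k)^{\log_2(1/\varepsilon)+O(1)}$ rounds. The forecaster attaining (1) runs in time polynomial in $T$ and $\ln k$.

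The result also measures how much randomization classical calibration needs. It is known that randomizing within an interval of length $1/k$ suffices [Foster(1999)], [Kakade and Foster(2004)], [Foster and Hart(2021)], with guarantees that take effect after polynomially many rounds in $k$. We show that this problem also obeys (1). For example, classical calibration error $1/10$ is attainable in $T$ rounds when Nature knows each forecast to within $e^{-c\sqrt T}$. It is unattainable when Nature knows it to within $e^{-C\sqrt T}$. Here $c$ and $C$ are absolute constants.

Several ingredients come from earlier work. [Qiao and Valiant(2021)] viewed calibration errors as signs that may later be cancelled, and our adversary adapts their nested binary search. [Dagan et al.(2025)] used cancellation to beat the $T^{2/3}$ rate for randomized forecasters, and [Noarov(2026)] characterized the optimal exponent through the same kind of game. Those papers concern the exponent of $T$ under unrestricted randomization. Charging a residual to the left or right of the forecast, according to its sign, follows [Gupta and Ramdas(2022)] and [Arunachaleswaran et al.(2025)]. Running exponential weights on several time scales comes from work on swap regret [Peng and Rubinstein(2024)], [Dagan et al.(2024)].

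The main new idea is to weight each error by the inverse of the probability that the learners assigned to its sign. The errors that remain uncancelled then have bounded total weight. The forecaster can arrange that every new error has weight about $2^j$ or more, so few of them remain.

Section II states the tool that we need from online learning. Section III gives the forecaster, and Section IV gives the matching adversary. Section V treats classical calibration, and Section VI returns to regression.

## II. Exponential Weights

We use the following form of the standard bound of [Freund and Schapire(1997)].

**Theorem 2.1:** Let $0<\delta\le1$ and $m\ge4\delta^{-2}\ln(N+1)$. Let $g_1,\dots,g_m$ map $\{0,\dots,N\}$ into $[0,4]$, and define probability distributions

$$
\mu^e(u)\propto\exp\Big(\frac\delta4\sum_{e'<e}g_{e'}(u)\Big).
$$

If $\mathbb E_{\mu^e}g_e\le1$ for every $e$, then $\sum_{e=1}^m g_e(u)\le(1+2\delta)m$ for every $u$.

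*Proof:* By convexity, $\exp(\delta g/4)\le1+(\delta+\delta^2)g/4$ for $g\in[0,4]$. The average of the unnormalized weights starts at $1$, and each update multiplies it by at most $\exp((\delta+\delta^2)/4)$. Hence

$$
\frac\delta4\sum_e g_e(u)-\ln(N+1)\le\frac{m(\delta+\delta^2)}4 .
$$

Rearrange and use the condition on $m$. ■

## III. Calibrating with Steep Test Functions

Fix integers $j,N\ge1$ and reals $B\ge1$ and $\gamma\in(0,1]$. Set

$$
\delta=\frac{\gamma}{8j},\qquad m=\big\lceil4\delta^{-2}\ln(N+1)\big\rceil,\qquad M_i=\big((1+2\delta)m\big)^i,\qquad \Lambda=2^{j+2}+2. \tag{2}
$$

### A. A Cancelling Algorithm

For $x=1,\dots,N$, *cell* $x$ is the interval $[(x-1)/N,\,x/N]$. The forecaster records its errors as *tokens*. A token $(x,+)$ stands for residuals $y_t-\widehat y_t$ totalling about $B$, incurred at the left end of cell $x$. A token $(x,-)$ stands for residuals totalling about $-B$, incurred at the right end. Opposite errors in one cell nearly cancel under a Lipschitz test. A token is *live* from its creation until it is cancelled.

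A *threshold* is a number $u\in\{0,\dots,N\}$. It *agrees* with $(x,+)$ if $x\le u$, and with $(x,-)$ if $x>u$. The forecaster keeps distributions $\mu_1,\dots,\mu_j$ on thresholds. For $\theta=(x,\pm)$, define

$$
\pi_i(\theta)=\mu_i\{u:\ u\text{ agrees with }\theta\},\qquad
W_i(\theta)=\prod_{l=1}^i\frac1{\max\{\pi_l(\theta),\,1/4\}},
$$

with $W_0=1$. Also define

$$
\ell(x,+)=\frac{N+1}{N+1-x},\qquad \ell(x,-)=\frac{N+1}{x},\qquad V(\theta)=4W_j(\theta)+\ell(\theta).
$$

The term $\ell$ will account for the time that Nature needs to produce an error. Since $1/\ell(x,+)+1/\ell(x,-)=1$, we have

$$
\ell(x,+)+\ell(x,-)\ge4. \tag{3}
$$

When a token is created, its values of $\pi_i$, $W_i$ and $V$ are fixed for good.

Finally, list the tokens in order of creation. For $0\le i\le j$, cut the list into consecutive blocks of $m^i$ tokens, called *$i$-epochs*. An epoch ends when its last token is created.

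**Algorithm 1: Calibration by Cancellation**

Start with no tokens and with every $\mu_i$ uniform. Repeat the following *stage*.

1. Let $a$ be the last cell holding a live $+$ token, or $0$ if there is none. Let $b$ be the first cell holding a live $-$ token, or $N+1$ if there is none. Using the current distributions, let $u^*$ be the number of cells $x$ with $V(x,+)<\Lambda$. Let $c$ be the point of $\{a,\dots,b-1\}$ closest to $u^*$.

2. Predict $c/N$ until the residuals of this stage sum to at least $B$ or at most $-B$. The *result* of the stage is $(c+1,+)$ in the first case and $(c,-)$ in the second.

3. If the cell of the result holds a live token of the opposite sign, cancel the newest such token. Otherwise, create the result as a new token.

4. If a token was created, do the following for each $i\in\{1,\dots,j\}$ such that an $(i-1)$-epoch has just ended. Let $A$ be the live tokens of that epoch, and put
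$$
g(u)=\frac1{M_{i-1}}\sum_{\theta\in A}W_i(\theta)\,\mathbf 1\{u\text{ agrees with }\theta\}.
$$
Multiply $\mu_i(u)$ by $\exp(\delta g(u)/4)$ and normalize. If an $i$-epoch has also ended, reset $\mu_i$ to uniform.

A positive result is impossible when $c=N$, and a negative one is impossible when $c=0$. So the result always names a cell.

Each $\mu_i$ is piecewise constant, with at most $T+1$ pieces. The function $V(x,+)$ is increasing in $x$, so $u^*$ can be found by bisection. The number of operations is therefore polynomial in $T$, $j$ and $\ln N$.

We first check that the algorithm exists, and that it only creates tokens of large score.

**Lemma 3.1:** We always have $a<b$. Every token that is created has $V(\theta)\ge\Lambda$.

*Proof:* Initially $a<b$, and cancellations preserve this. A positive result falls in cell $c+1\le b$. If $c+1=b$, it causes a cancellation. So new $+$ tokens lie strictly to the left of $b$. Likewise, new $-$ tokens lie strictly to the right of $a$. This proves the first claim.

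For each cell, $\pi_i(x,+)+\pi_i(x,-)=1$. For all $\pi\in[0,1]$,

$$
\max\{\pi,1/4\}\cdot\max\{1-\pi,1/4\}\le1/4 .
$$

Hence $W_j(x,+)W_j(x,-)\ge4^j$, and so $W_j(x,+)+W_j(x,-)\ge2^{j+1}$. With (3), this gives $V(x,+)+V(x,-)\ge2\Lambda$. Since $V(x,+)$ is increasing, we conclude that

$$
V(x,+)\ge\Lambda\ \text{ for }x>u^*,\qquad V(x,-)\ge\Lambda\ \text{ for }x\le u^*.
$$

Suppose the result is $(c+1,+)$. If $c\ge u^*$, its score is at least $\Lambda$. If $c<u^*$, then $c=b-1$ and $b\le N$, so it causes a cancellation.

Suppose the result is $(c,-)$. If $c\le u^*$, its score is at least $\Lambda$. If $c>u^*$, then $c=a\ge1$, so it causes a cancellation. ■

### B. Convergence Rates

**Lemma 3.2:** For $0\le i\le j$, at the end of an $i$-epoch its live tokens satisfy $\sum_\theta W_i(\theta)\le M_i$.

*Proof:* We use induction on $i$. A $0$-epoch is a single token, and $W_0=M_0=1$.

Let $i\ge1$. The epoch consists of $m$ consecutive $(i-1)$-epochs. Let $A_e$ and $g_e$ be the set and function formed in Step 4 at the end of the $e$th one. Since $W_i\le4W_{i-1}$, the induction hypothesis gives $0\le g_e\le4$.

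All tokens of $A_e$ were created while $\mu_i$ had the same value, which is the distribution $\mu^e$ of Theorem 2.1. Therefore

$$
\mathbb E_{\mu^e}g_e=\frac1{M_{i-1}}\sum_{\theta\in A_e}W_i(\theta)\pi_i(\theta)\le\frac1{M_{i-1}}\sum_{\theta\in A_e}W_{i-1}(\theta)\le1 .
$$

At the end of the $i$-epoch, the threshold $a$ agrees with every live token, because $a<b$. Each live token of the epoch belongs to some $A_e$. By Theorem 2.1, their total weight is at most

$$
M_{i-1}\sum_e g_e(a)\le(1+2\delta)mM_{i-1}=M_i. \qquad ■
$$

**Theorem 3.3:** For every sequence of outcomes, every $T$, every $L\ge1$ and every $f\in\mathcal L_L$, Algorithm 1 satisfies

$$
\left|\sum_{t=1}^T f(\widehat y_t)(y_t-\widehat y_t)\right|\le\Big((1+\gamma)\varepsilon_j+\frac1B+\frac LN\Big)T+Bm^j .
$$

*Proof:* Consider the $j$-epochs completed by time $T$. Suppose they contain $n$ tokens in all, and let $S$ be the set of those still live. Cancelled tokens never return, so Lemma 3.2 gives

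$$
\sum_{\theta\in S}W_j(\theta)\le\rho n,\qquad\text{where }\rho=(1+2\delta)^j .
$$

At forecast $c/N$, each residual lies in $[-c/N,\,1-c/N]$. So a stage with result $\theta$ lasts at least $B'\ell(\theta)$ rounds, where $B'=BN/(N+1)$. By (3), the stage that creates a token and the stage that cancels it together last at least $4B'$ rounds. Using Lemma 3.1,

$$
\frac T{B'}\ \ge\ 4(n-|S|)+\sum_{\theta\in S}\ell(\theta)\ \ge\ \frac1\rho\sum_{\theta\in S}V(\theta)-4|S|\ \ge\ \Big(\frac\Lambda\rho-4\Big)|S| .
$$

We have $1/\rho\ge1-2j\delta=1-\gamma/4$. Also $\Lambda-4=1/\varepsilon_j$, and $\Lambda\le2/\varepsilon_j$ because $j\ge1$. Thus

$$
\frac\Lambda\rho-4\ge\frac{1-\gamma/2}{\varepsilon_j}\ge\frac1{(1+\gamma)\varepsilon_j}.
$$

Since $(1+\gamma)\varepsilon_j\le1/3$, it follows that

$$
B|S|\le(1+\gamma)\varepsilon_jT+\frac T{3N}. \tag{4}
$$

Now we bound the calibration error. There are at most $T/B$ completed stages. The residuals of each sum to within $1$ of $\pm B$, so replacing these sums by $\pm B$ costs at most $T/B$. After this replacement there are three contributions.

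- The two stages belonging to a cancelled token have opposite signs, and their forecasts differ by $1/N$. They contribute at most $BL/N$. All such pairs contribute at most $LT/(2N)$.
- The live tokens contribute at most $B(|S|+m^j-1)$, since the unfinished $j$-epoch has fewer than $m^j$ tokens.
- The unfinished stage contributes at most $B$.

Add these and apply (4). ■

## IV. Matching the Rate

We now give a strategy for Nature that uses only the outcomes $0$ and $1$. Nature sees $\widehat y_t$ before choosing $y_t$. Against a deterministic forecaster, such a strategy produces a fixed sequence of outcomes.

Fix $T$ and $L\ge1$, and put $r=2/L$ and $h=Tr$.

### A. Errors That Cannot Be Cancelled

Call round $t$ *positive* if $y_t=1$ and *negative* if $y_t=0$. Form a bipartite graph on the rounds, joining a positive round to a negative round when their forecasts differ by at most $r$. Let $\nu_t$ be the size of a maximum matching among the first $t$ rounds, and write $\nu=\nu_T$.

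We have $\nu_t-\nu_{t-1}\in\{0,1\}$. Call round $t$ *fresh* if $\nu_t=\nu_{t-1}$. There are $T-\nu$ fresh rounds, and Nature knows whether a round is fresh as soon as it is played.

Call a round *safe* if every later round of the opposite sign has its forecast at distance at least $h$.

**Lemma 4.1:** At most $T-2\nu$ rounds are both fresh and safe.

*Proof:* Fix a connected component of the final graph. Any two of its forecasts are less than $h$ apart. Among its rounds up to time $t$, let $P_t\ge0$ be the number of positive rounds minus the size of a maximum matching.

From the component's first safe positive round onward, only positive rounds join it. None of them decreases $P_t$. Matching numbers add over components, so each fresh one increases $P_t$ by $1$. Hence $P_T$ is at least the number of fresh, safe, positive rounds in the component.

The same argument applies to negative rounds. Summing over both signs and all components bounds the fresh safe rounds by the number of unmatched rounds, which is $T-2\nu$. ■

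### B. A Nested Search

Fix an integer $q\ge1$. For a closed interval $I$, the procedure $\mathrm{Search}(i,I)$ plays $q^i$ rounds and returns a set of fresh rounds. If the game ends during a call, all remaining rounds are skipped and the procedure returns as usual.

**Algorithm 2: Nested Search**

*If $i=0$:* Play one round. Answer $1$ if the forecast is at most the midpoint of $I$, and $0$ otherwise. Return this round if it is fresh, and the empty set otherwise.

*If $i\ge1$:* Set $H=I$, and repeat the following $q$ times.

1. Run $\mathrm{Search}(i-1,\cdot)$ on the middle third of $H$. Let $K$ be the set returned.
2. If at least half of $K$ is positive, keep its positive rounds and replace $H$ by its right third. Otherwise, keep its negative rounds and replace $H$ by its left third.

Return all the rounds kept.

**Lemma 4.2:** Suppose $I$ has length at least $2h\,3^{qi}$. Then a call to $\mathrm{Search}(i,I)$ has these properties.

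(a) Its positive rounds have forecasts at most $\max I-h$, and its negative rounds have forecasts at least $\min I+h$.

(b) No returned round is followed, within the call, by a round of the opposite sign whose forecast is at distance less than $h$.

(c) If $i\ge1$, it returns at least a fraction $2^{1-i}$ of its fresh rounds.

*Proof:* For $i=0$, (a) and (b) are immediate. For $i\ge1$, each recursive call uses a subinterval of $I$ of length at least $3^{-q}|I|$. So the induction hypothesis applies to it, and (a) follows.

For (b), consider a positive round kept from a recursive call on an interval $I'$. Its forecast is at most $\max I'-h$. Later rounds of the same recursive call are covered by induction. All later recursive calls use intervals to the right of $I'$, so by (a) their negative rounds have forecasts at least $\max I'+h$. Kept negative rounds are handled symmetrically.

For (c), when $i=1$ each set $K$ has at most one element, so every fresh round is kept. Each higher level keeps at least half of what it receives. ■

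**Theorem 4.3:** Let $j\ge0$ and $T\le q^{j+1}$. Nature has a strategy such that, whatever the forecasts, some $f\in\mathcal L_L$ satisfies

$$
\frac1T\sum_{t=1}^T f(\widehat y_t)(y_t-\widehat y_t)\ \ge\ \varepsilon_j-\frac{2\cdot9^{q(j+1)}}L .
$$

*Proof:* Put $\eta=h\,3^{q(j+1)}$. Since $T\le3^{q(j+1)}$, we have $\eta\le2\cdot9^{q(j+1)}/L$. If $\eta>1/2$, take $f=0$. Otherwise Nature runs

$$
\mathrm{Search}\big(j+1,\ [1/2-\eta,\,1/2+\eta]\big).
$$

By Lemma 4.2, at least $2^{-j}(T-\nu)$ rounds are fresh and safe. Write $D=T-2\nu$, so that $T-\nu=(T+D)/2$. Lemma 4.1 gives $D\ge2^{-j-1}(T+D)$, that is,

$$
D\ge\frac T{2^{j+1}-1}=2\varepsilon_jT .
$$

By König's theorem, the graph has a maximum independent set $Q$ of size $T-\nu$. The positive and negative rounds of $Q$ have forecasts more than $2/L$ apart. So some $f\in\mathcal L_L$ equals $1$ at the former forecasts and $-1$ at the latter.

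By Lemma 4.2(a), every round has $|y_t-\widehat y_t|\ge1/2-\eta$. Thus each round of $Q$ contributes at least $1/2-\eta$.

A round outside $Q$ has a neighbor, since $Q$ is maximum. Applying Lemma 4.2(a) to both rounds and using $r\le h$, we see that its forecast is within $\eta$ of $1/2$. So it contributes at least $-(1/2+\eta)$. The total is at least

$$
(T-\nu)(1/2-\eta)-\nu(1/2+\eta)=D/2-\eta T\ge(\varepsilon_j-\eta)T. \qquad ■
$$

### C. The Staircase

Let $\mathcal F_k$ denote either $\mathcal P_k$ or $\mathcal L_k$. Let $T^*(k,\varepsilon)$ be the least $T_0\ge1$ such that $\mathrm{cal}_T(\mathcal F_k)\le\varepsilon$ for all $T\ge T_0$. We can now state the main theorem.

**Theorem 4.4:** The following hold, whether outcomes lie in $[0,1]$ or in $\{0,1\}$.

(i) Fix $j\ge0$. If $T/(\ln k)^j\to\infty$ and $T/(\ln k)^{j+1}\to0$, then $\mathrm{cal}_T(\mathcal F_k)\to\varepsilon_j$.

(ii) Fix $j\ge1$ and $\varepsilon\in(\varepsilon_j,\varepsilon_{j-1})$. Then $T^*(k,\varepsilon)=\Theta\big((\ln k)^j\big)$ as $k\to\infty$.

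(iii) There is an absolute constant $C$ such that for all $k\ge1$ and $0<\varepsilon<1/8$, with $J=\lceil\log_2(1/\varepsilon)\rceil$,

$$
\Big\lfloor\frac{\ln k}{18J}\Big\rfloor^{J-3}<T^*(k,\varepsilon)\le\big(CJ^2\ln(k/\varepsilon)\big)^J .
$$

*Proof:* Markov's inequality for polynomials says that $|f'|\le2k^2$ on $[0,1]$ for $f\in\mathcal P_k$. So $\mathcal F_k\subseteq\mathcal L_{2k^2}$. For $j\ge1$, with $m$ as in (2) and $T\ge m^j$, apply Theorem 3.3 with $B=\sqrt{T/m^j}$. This gives

$$
\mathrm{cal}_T(\mathcal F_k)\le(1+\gamma)\varepsilon_j+\frac{2k^2}N+2\sqrt{\frac{m^j}T}. \tag{5}
$$

In the other direction, let $f\in\mathcal L_L$. Its Bernstein polynomial is $p\mapsto\mathbb E f(X/k)$, where $X$ is binomial with parameters $k$ and $p$. This polynomial belongs to $\mathcal P_k$, and it is within $L\,\mathbb E|X/k-p|\le L/(2\sqrt k)$ of $f$.

Apply Theorem 4.3 with $L=k^{1/4}$ and $q=\lfloor\ln k/(18(j+1))\rfloor$. Then $9^{q(j+1)}\le k^{1/8}$, and for either class we obtain

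$$
\mathrm{cal}_T(\mathcal F_k)\ge\varepsilon_j-3k^{-1/8}\qquad\text{whenever}\quad 1\le T\le\Big\lfloor\frac{\ln k}{18(j+1)}\Big\rfloor^{j+1}. \tag{6}
$$

For (i), the hypotheses force $k\to\infty$, and (6) gives the lower bound. When $j=0$, the constant forecast $1/2$ gives the upper bound. When $j\ge1$, take $N=k^3$ in (5). For fixed $\gamma$ we have $m=O(\ln k)$, so the limit superior is at most $(1+\gamma)\varepsilon_j$. Now let $\gamma\to0$.

For (ii), use (5) with $N=k^3$ and a fixed $\gamma$ such that $(1+\gamma)\varepsilon_j<\varepsilon$. Use (6) with $j-1$ in place of $j$.

For the upper bound in (iii), take $j=J$, $\gamma=1$ and $N=\lceil12k^2/\varepsilon\rceil$. If $T\ge144\,(4m)^J$, the three terms of (5) are at most $2\varepsilon/3$, $\varepsilon/6$ and $\varepsilon/6$. Here $m=O(J^2\ln(k/\varepsilon))$.

The lower bound in (iii) is trivial if $\ln k<18J$. Otherwise $3k^{-1/8}\le2^{-J}\le\varepsilon$. Since $J\ge4$ and $\varepsilon_{J-4}>2\varepsilon$, the claim follows from (6) with $j=J-4$. ■

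## V. Calibrating with Almost No Randomness

Now consider the classical notion of calibration. In each round, the forecaster announces an interval of length at most $1/k$. Nature sees this interval and the whole past, and chooses $y_t$. The forecaster draws $v_t$ from the interval without seeing $y_t$. Let $\mathrm{ece}_T(k)$ be the minimax value of

$$
\mathbb E\ \frac1T\sum_v\Big|\sum_{t:\,v_t=v}(y_t-v)\Big| .
$$

This is the calibration error against all tests bounded by $1$, continuous or not.

**Corollary 5.1:** Parts (i) and (ii) of Theorem 4.4 hold with $\mathrm{ece}_T(k)$ in place of $\mathrm{cal}_T(\mathcal F_k)$.

*Proof:* For the lower bounds, Nature runs the strategy of Theorem 4.3, with $L=k^{1/4}$, against the midpoints of the announced intervals. Replacing a midpoint $p$ by $v_t$ changes $f(p)(y_t-p)$ by at most $(L+1)/k$. So (6) holds for $\mathrm{ece}_T(k)$, with a further loss that vanishes as $k\to\infty$.

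For the upper bounds, the constant forecast $1/2$ handles $j=0$. For $j\ge1$, run Algorithm 1 with $N=k^3$ and $B=\sqrt{T/m^j}\ge1$. Round its forecast at random to a neighboring multiple of $1/k$, as in [Kakade and Foster(2004)]. That is, choose $v_t=v$ with probability

$$
\phi_v(\widehat y_t)=\max\{0,\ 1-k|\widehat y_t-v|\}.
$$

Then

$$
\sum_{t:\,v_t=v}(y_t-v)=\sum_{t:\,v_t=v}(\widehat y_t-v)+\sum_t\phi_v(\widehat y_t)(y_t-\widehat y_t)+Z_v,
$$

where

$$
Z_v=\sum_t\big(\mathbf 1\{v_t=v\}-\phi_v(\widehat y_t)\big)(y_t-\widehat y_t).
$$

We sum the absolute values of the three terms over $v$. The first gives at most $T/k$. The second gives the calibration error against some function $\sum_v\pm\phi_v\in\mathcal L_{2k}$, which Theorem 3.3 bounds.

For the third, each $Z_v$ is a sum of martingale differences, and $\sum_v\phi_v=1$. Hence $\sum_v\mathbb E Z_v^2\le T$. The forecast $\widehat y_t$ is constant within a stage, and there are at most $T/B+1\le2T/B$ stages. So at most $4T/B$ of the $Z_v$ are nonzero. By the Cauchy–Schwarz inequality, $\mathbb E\sum_v|Z_v|\le2T/\sqrt B$. Altogether,

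$$
\mathrm{ece}_T(k)\le(1+\gamma)\varepsilon_j+\frac3k+\frac2B+\frac2{\sqrt B}.
$$

This takes the place of (5) in the proofs of (i) and (ii). ■

## VI. Could Regression Have Done This?

Foster and Kakade motivate polynomial tests by the wish that no polynomial transformation of the forecasts should improve their square loss. Our forecaster meets this goal for bounded transformations. If $g:[0,1]\to[0,1]$ is a polynomial of degree at most $k$, then $g(p)-p$ belongs to $\mathcal P_k$, and

$$
(y-p)^2-(y-g(p))^2\le2\,(g(p)-p)(y-p).
$$

So after $T^*(k,\varepsilon)$ rounds, no such $g$ lowers the average loss by more than $2\varepsilon$.

A worst-case regret bound for the test class cannot give this guarantee. The class $\mathcal L_k$ fits any binary labels on $k$ equally spaced inputs. With random labels, every online regression algorithm therefore has expected regret at least $T/4$ for $T\le k$. Approximating by Bernstein polynomials gives linear regret for $\mathcal P_k$ too, for $T$ up to a constant multiple of $\sqrt k$. A calibrating forecaster has an advantage that these bounds ignore: it chooses the inputs to the test functions, so it can return to its old errors and cancel them.

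Two questions remain open. First, our bounds do not determine the optimal error when $T$ is polynomial in $k$, and for $T$ much larger than $k$ the regression bound is better than ours. Second, regression handles $d$ overlapping subsequences at a cost polynomial in $d$. Running Algorithm 1 separately on each Boolean combination of the subsequences preserves Theorem 3.3 on each subsequence, but multiplies the term $Bm^j$ by $2^d$. We do not know whether a forecaster can be polynomial in both $d$ and $\ln k$.
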